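# A Direct Proof of Convergence for Asynchronous Policy Iteration: The Actor and the Critic Share a Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the theorem of Williams and Baird (1993) that asynchronous policy iteration converges to optimality whenever no initial value exceeds its lookahead under the initial policy. The proof follows two sequences, the critic's values and the actor's lookaheads. They increase to a common limit, and passing to that limit establishes the optimality of the values and of the policies together. No contraction theorem, action gap, or error estimate is needed, and the existence of an optimal policy is not assumed. We also prove the companion results on convergent value sequences, small discount factors, nonconvergence, and random update orders. One counterexample serves for all five families of operators considered by Williams and Baird, and for four of them it lowers the threshold on the discount factor from $(\sqrt5-1)/2$ to $1/2$.

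## 1 Introduction

### 1.1 Overview

Williams and Baird (1993) model an actor-critic system by two tables, a policy and a value function, whose entries are revised one at a time in arbitrary order. We cite their results with the prefix WB. Their central convergence theorem, WB 4.2.6, says that the order of revision is irrelevant if the initial tables satisfy one inequality and every revision is made infinitely often. The values then tend to the optimal values, and the policy is optimal from some step onward. This holds even if each policy revision examines only one alternative action.

Our main purpose is to prove that theorem, at full strength, as directly as possible. We then treat the four results that describe what happens without the initial inequality: WB 4.2.1, 4.2.2, 4.2.10, and 4.3.2. The modified operators of their Sections 5 and 6 are not considered.

### 1.2 Earlier Proofs

The original proof first shows that the values increase, by an induction whose synchronous form goes back to Puterman and Shin (1978). Most of the remaining effort goes into identifying the limit. Two contraction lemmas support a quantitative "Non-$v^*$ Lemma," and a "Close Enough Lemma" controls the selected actions by means of the smallest gap between lookaheads. Together these contradict the assumption of a wrong limit. A further gap argument handles the policies.

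Bertsekas and Tsitsiklis (1996, Proposition 2.5) give a shorter proof of convergence of the values, again by monotonicity and contradiction, for policy revisions that maximize over all actions. Tian, Young, and Sutton (2022, Theorem 1) allow subsets of actions, in an algorithm that couples each policy revision to a backup. They divide time into epochs and place the values between the iterates of two contractions, one of which belongs to an optimal policy. Exact optimality of the policy again comes from a separate gap argument.

We retain the induction of Williams and Baird but draw a stronger conclusion from it: *the lookahead along the current action is itself nondecreasing*. The inequalities needed for this occur in passing in their proof. Once it is recorded, the lookahead has a limit even if the policy changes forever, and we no longer have to follow an action from its selection to its use in a backup. Each operator supplies a relation involving a single step, and each relation passes to the limit on its own.

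### 1.3 Organization of This Paper

Sections 2 and 3 contain the definitions and two elementary observations. Section 4 proves the main theorem and then its companions. Section 5 reviews what has been simplified.

## 2 Mathematical Preliminaries

### 2.1 Markov Decision Task

Let $X$ and $A$ be finite sets of states and actions. Action $a$ at state $x$ earns expected reward $R(x,a)$ and leads to $y$ with probability $p^a_{xy}$. Fix $\gamma\in(0,1)$.

The *return* of a policy from a given state is $E\{\sum_{t\ge0}\gamma^tR(x_t,a_t)\}$. A policy is *optimal* if it maximizes the return from every state among all policies, including randomized and history-dependent ones. Its return is then denoted by $v^*$. The letter $\pi$ always denotes a stationary policy, that is, a map $X\to A$.

### 2.2 One-Step Lookahead Values

For a value function $v:X\to\mathbb R$, put $\|v\|=\max_x|v(x)|$ and

$$L^v(x,a)=R(x,a)+\gamma\sum_y p^a_{xy}v(y).$$

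This *lookahead* is continuous and nondecreasing in $v$, where value functions are ordered pointwise. We use the following textbook test for optimality (see, e.g., Ross, 1983).

**Lemma 2.2.1 (Verification).** *If $L^w(x,a)\le w(x)=L^w(x,\pi(x))$ for all $x$ and $a$, then $\pi$ is optimal and $w=v^*$.*

**Proof.** Run any policy from $x$ and let $s_N=E\{\sum_{t<N}\gamma^tR(x_t,a_t)+\gamma^Nw(x_N)\}$. Then $s_0=w(x)$, and $s_N$ tends to the return. The increments $s_{N+1}-s_N=\gamma^NE\{L^w(x_N,a_N)-w(x_N)\}$ are nonpositive for every policy and zero for $\pi$. □

## 3 Incremental Dynamic Programming Formulation

### 3.1 Local Operators

Each of the following operators acts on a pair $(\pi,v)$ and changes at most one entry.

- The backup $B_x$ replaces $v(x)$ by $L^v(x,\pi(x))$.
- The improvement $I_{x,a}$ replaces $\pi(x)$ by $a$ if $L^v(x,a)\ge L^v(x,\pi(x))$.
- The full improvement $I_x$ replaces $\pi(x)$ by a maximizer of $L^v(x,\cdot)$.

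Products of operators are applied from right to left. Write $\mathcal S=\{B_x\}\cup\{I_{x,a}\}$ and $\mathcal S'=\{B_x\}\cup\{I_x\}$, with indices ranging over all states and actions.

### 3.2 Convergence to Optimality

A *forever sequence* from a set of operators is a sequence of its members in which each appears infinitely often. Let $(\pi_n,v_n)$ be the result of applying the first $n$ operators to $(\pi_0,v_0)$. The pairs *converge to optimality* if $v_n\to v^*$ and $\pi_n$ is optimal for all large $n$.

Values and lookaheads stay bounded under any sequence. Indeed, choose $M\ge\|v_0\|$ with $|R(x,a)|\le(1-\gamma)M$ for all $x,a$. Then $\|v\|\le M$ implies $|L^v(x,a)|\le M$, so all values and lookaheads remain in $[-M,M]$.

## 4 Results Involving Local Backup and Policy Improvement Operators

### 4.1 Results for Arbitrary Sequences

We begin with the main theorem.

**Theorem 4.1.1 (Monotone Start; WB 4.2.6).** *If $v_0(x)\le L^{v_0}(x,\pi_0(x))$ for all $x$, then every forever sequence from $\mathcal S$ yields convergence to optimality.*

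**Proof.** Put $q_n(x)=L^{v_n}(x,\pi_n(x))$. A backup copies an entry of $q_n$ into $v_n$, and an improvement never selects an action with smaller lookahead than the current one. Hence, if $v_n\le q_n$, then for every $x$

$$v_n(x)\le v_{n+1}(x)\le q_n(x)\le L^{v_n}(x,\pi_{n+1}(x))\le q_{n+1}(x), \tag{1}$$

the last inequality following from $v_n\le v_{n+1}$. In particular $v_{n+1}\le q_{n+1}$, so (1) holds for all $n$ by induction. Thus $v_n$ and $q_n$ are nondecreasing and bounded, and both converge. We now take limits in three relations, each of which holds for infinitely many $n$.

- Whenever $B_x$ is applied, $v_{n+1}(x)=q_n(x)$. So the two sequences have the same limit $w$.
- Whenever $I_{x,a}$ is applied, $L^{v_n}(x,a)\le q_{n+1}(x)$. So $L^w(x,a)\le w(x)$.
- Let $\pi$ be any policy that occurs infinitely often. Whenever $\pi_n=\pi$, we have $q_n(x)=L^{v_n}(x,\pi(x))$. So $w(x)=L^w(x,\pi(x))$.

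By the Verification Lemma, $\pi$ is optimal and $w=v^*$. There are finitely many stationary policies, so from some step onward every $\pi_n$ is such a $\pi$. □

The hypothesis holds when $v_0$ is the return of $\pi_0$, and also when $v_0=0$ and the rewards are nonnegative. These are the corollaries WB 4.2.9 and 4.2.8. The proof also covers $\mathcal S'$, since $I_x$ gives the second relation for every $a$. It covers simultaneous updates as well, provided they all read $(\pi_n,v_n)$ and write to distinct entries.

We next drop the initial inequality. Williams and Baird handled small discount factors by examining overlaps between intervals of possible lookaheads. Anchoring those intervals at the lower limit of the values lets one argument prove two of their theorems.

**Theorem 4.1.2 (Vanishing Oscillation; WB 4.2.1 and 4.2.10).** *Apply a forever sequence from $\mathcal S$ or $\mathcal S'$ to any initial pair. Let $k=|A|$ in the first case and $k=2$ in the second. If $v_n$ converges, or if $\gamma<1/k$, then the pairs converge to optimality.*

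**Proof.** Let $u(x)=\liminf_n v_n(x)$ and $\omega=\max_x\,[\limsup_n v_n(x)-u(x)]$. Fix $x$, and write $\ell(a)=L^u(x,a)$ and $\ell^*=\max_a\ell(a)$. Every limit point of $L^{v_n}(x,a)$ lies in $[\ell(a),\ell(a)+\gamma\omega]$. Consequently, if $\ell(a)>\ell(b)+\gamma\omega$, then $a$ has strictly larger lookahead than $b$ at all late steps. We claim that

$$\ell(\pi_n(x))\ge\ell^*-(k-1)\gamma\omega\quad\text{for all large }n. \tag{2}$$

For $\mathcal S'$, this holds because a late $I_x$ cannot select $b$ with $\ell(b)<\ell^*-\gamma\omega$.

For $\mathcal S$, list the actions by decreasing $\ell$. Cut the list at the first consecutive drop exceeding $\gamma\omega$, or at the end if there is none. At late steps, every action above the cut is strictly preferred to every action below it. A late trial of the first action therefore leaves the policy above the cut, where it remains. There are at most $|A|-1$ drops above the cut, which proves (2).

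Since $B_x$ is applied infinitely often, every limit point of $v_n(x)$ is a limit point of $L^{v_n}(x,\pi_n(x))$. By (2), it lies in

$$[\,\ell^*-(k-1)\gamma\omega,\ \ell^*+\gamma\omega\,]. \tag{3}$$

As $x$ was arbitrary, $\omega\le k\gamma\omega$. Under either hypothesis, then, $\omega=0$. Now (3) and (2) give $u(x)=\ell^*=\ell(\pi_n(x))$ for every $x$ and all large $n$. Apply the Verification Lemma to $u$ and $\pi_n$. □

For larger discount factors convergence can fail. Williams and Baird showed this with two different ring-shaped tasks, requiring $\gamma>(\sqrt5-1)/2$ in cases (ii)–(v) below. We borrow their device of a rotating pattern and their rewriting of $B_xI_x$ in the absence of self-loops, but use a single task and schedule.

**Theorem 4.1.3 (Counterexample; strengthens WB 4.2.2).** *For every $\gamma\in(1/2,1)$ there are a deterministic two-action task and an initial pair for which each of the following sets has a forever sequence whose values do not converge:*

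*(i)* $\{B_x\}\cup\{I_x\}$; *(ii)* $\{B_x\}\cup\{B_xI_x\}$; *(iii)* $\{I_xB_x\}$; *(iv)* $\{I_{x,a}B_x\}$; *(v)* $\{B_xI_{x,a}\}$.

**Proof.** Since $\gamma/(1-\gamma)>1$, we can choose $m$ so that $H=1+\gamma+\dots+\gamma^{m-1}$ satisfies $\gamma H>1$. The states are the integers modulo $3m$, divided into blocks $X_j=\{jm,\dots,jm+m-1\}$ with $j$ taken modulo 3. Call $jm$ the *head* of $X_j$. The action *step* leads from $x$ to $x+1$ with reward $-1$. The action *back* leads to the head of the preceding block with reward $0$.

Say that $v$ is in *position $j$* if $v\le0$, $v$ vanishes outside $X_j$, and $v(jm)=-H$. From such a $v$ and any policy, perform the following round, where $G_x=B_xI_x$.

1. Apply $G_x$ to the states of $X_{j+1}$ in increasing order. At each, *step* has lookahead $-1$ and *back* has lookahead $-\gamma H<-1$. So *step* is selected.
2. Apply $B_x$ to the same states in decreasing order. They receive the values $-1,\ -(1+\gamma),\ \dots,\ -H$.
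3. Apply $G_x$ to the states of $X_j$. At each, *back* has lookahead $0$ and *step* has lookahead at most $-1$. So *back* is selected and the value becomes $0$.

The values are now in position $j+1$. Start in position 0 and repeat. The value at state 0 equals each of $-H$ and $0$ infinitely often. In any three consecutive rounds, every state receives both $G_x$ and $B_x$ and selects both actions. This proves (ii), and splitting each $G_x$ into its factors proves (i).

For (v), replace each $G_x$ and each lone $B_x$ by $B_xI_{x,a}$, where $a$ is the action used in that backup.

For (iii), replace each $G_x$ by $(I_xB_x)^2=I_xG_xB_x$. No action leads from a state to itself, so the lookaheads at $x$ do not depend on $v(x)$. Since the maximizers above are unique, this replacement has the same effect as $G_x$. Also replace each lone $B_x$ by $I_xB_x$. The added $I_x$ changes only $\pi(x)$, and the next visit to $x$ acts as $G_x$, whose outcome does not depend on $\pi(x)$. The values after each visit are therefore as before.

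For (iv), take the sequence for (iii) and replace each $I_x$ by $I_{x,a}$, where $a$ is the action it selects. The sequences for (iv) and (v) are forever sequences because every state selects both actions infinitely often. □

By Theorem 4.1.2, the threshold $1/2$ cannot be lowered in (i)–(iii), nor for two-action tasks in (iv) and (v). When $\gamma>(\sqrt5-1)/2$ we may take $m=2$, which gives six states, as in the original examples.

### 4.2 Results for Random Sequences

For completeness we include the result for random orders. The strategy of reaching a region that no operator can leave is that of Williams and Baird, and only the presentation is shortened.

**Theorem 4.2.1 (Random Order; WB 4.3.2).** *Suppose that at each step every operator in $\mathcal S$ has conditional probability at least $p>0$, given the earlier choices. Then, from any initial pair, convergence to optimality holds with probability 1.*

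**Proof.** A given string of $l$ operators fills each successive block of $l$ steps with conditional probability at least $p^l$. There are countably many finite strings, so almost surely all of them occur infinitely often. Fix a sequence with this property.

The proof of Theorem 4.1.1, started from the constant function $-M$, shows that $v^*$ exists and satisfies $v^*(x)=\max_aL^{v^*}(x,a)$. Call the maximizing actions *good* at $x$, and call $e=\|v-v^*\|\le2M$ the error. Since $|L^v(x,a)-L^{v^*}(x,a)|\le\gamma e$ for all $a$, a backup along a good action, or along a maximizer of $L^v(x,\cdot)$, leaves error at most $\gamma e$ at $x$.

Choose $\varepsilon>0$ so that, whenever $e\le\varepsilon$, the good actions at each state have strictly larger lookahead than the remaining actions. Then no operator leaves the set $K$ of pairs that have $e\le\varepsilon$ and use only good actions. Within $K$, no operator increases $e$.

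A *sweep* visits each $x$ in turn and applies all the $I_{x,a}$ followed by $B_x$. It multiplies $e$ by at most $\gamma$. If $2M\gamma^N\le\varepsilon$, the string consisting of $N$ sweeps followed by all the improvements therefore ends in $K$. This string occurs, and the infinitely many later sweeps drive $e$ to zero. Policies in $K$ are optimal by the Verification Lemma. □

## 5 Summary and Discussion

The main theorem rests on the chain (1) and three passages to the limit. Its only supporting facts are the bound in Section 3.2 and the telescoping sum in Lemma 2.2.1, and it uses none of the later theorems. The earlier proofs have to connect the time at which an action is examined with the time at which a value is changed, or else couple the two updates. Convergence of the actor's lookahead removes that task. It also identifies every recurring policy as optimal, so ties and action gaps need no treatment.

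Among the companion results, the interval (3) accounts for both the optimality of limits and convergence under small discount factors. One three-stage round accounts for all five counterexamples. These arguments do not settle the boundary case $\gamma=1/k$ for arbitrary initial pairs and update orders.
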